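# Optimal Preference Optimization with Self-Improving Utility Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference optimization aligns large language models (LLMs) using comparisons between responses. However, its standard offline guarantees assume the Bradley–Terry (BT) model and grow exponentially with the reward range $R$, and the known remedies update the model after every label. We determine the number of comparisons that alignment needs, up to universal constants, for every number of rounds of data collection. Suppose the reward lies in a class of size $N$, and the goal is to come within $\varepsilon$ of every policy whose density ratio to the reference policy is at most $C$. The sample complexity is $\log N$ times

$$
\frac{C^2}{\varepsilon^2}+\frac{RC^2}{\varepsilon}\ \text{ (one round)},\qquad
\frac{C}{\varepsilon^2}+\frac{RC^{4/3}}{\varepsilon}\ \text{ (two rounds)},\qquad
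\frac{C}{\varepsilon^2}+\frac{RC}{\varepsilon}\ \text{ (three or more)}.
$$

Thus the exponential factor is avoidable even offline, and three rounds match unlimited interaction. The lower bounds hold under BT once $R$ and $\log N$ exceed constant multiples of $\log C$. The upper bounds hold for all $R\ge1$ and for unknown, non-BT annotators. They are attained by a prompt-dependent utility anchor that is learned in one round and used to choose the comparisons of the next.

## 1 Introduction

LLMs are commonly aligned by fitting an explicit or implicit reward to human comparisons, as in reinforcement learning from human feedback (RLHF) and direct preference optimization (DPO; Rafailov et al., 2023). Labels are expensive, and so is each new round of collection and retraining. It is therefore natural to ask how many labels and how many rounds are needed.

Wang et al. (2025) raise three concerns about this pipeline: its reliance on paired data, its sensitivity to distribution shift, and its assumption of rational BT annotators. Their method, UAPO, scores responses against a learned, prompt-dependent *utility anchor*. They leave open whether the anchor can help further through self-improvement.

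Each concern has a theoretical counterpart. On the **data** side, the value of comparing against an anchor has not been quantified. On the **optimization** side, pessimistic offline methods control distribution shift, but their sample bounds contain a factor $e^{\Theta(R)}$ (Zhu et al., 2023; Huang et al., 2025). These bounds deteriorate precisely when annotators are nearly certain of their answers. On the **cognitive** side, the same analyses require the annotators' likelihood to be known.

In this work, we address all three with Quantile-Anchor Preference Optimization (**QAPO**), whose anchor is an upper quantile of the fitted reward. Our contributions are as follows.

- **The trade-off between rounds and labels.** We prove matching upper and lower bounds for every number of rounds. The exponent of the coverage $C$ falls from $2$ to $4/3$ to $1$ and then stops improving.
- **Offline alignment without the exponential.** We determine the offline sample complexity for every $R\ge1$. Under the $\chi^2$ coverage of Huang et al. (2025), the optimal dependence on accuracy is $\varepsilon^{-3}$ when $R$ is large.
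- **No BT assumption.** The rates in the abstract hold for unknown links, random label flips, and mixtures of careful and careless annotators.

| Method | Data collection | Comparisons, divided by $\log N$ |
|---|---|---|
| $\chi$PO (Huang et al., 2025) | offline, $\chi^2$ coverage $C_2$ | $O(R^2e^{4R}C_2/\varepsilon^2)$ |
| SE-POPO (Chen et al., 2025) | sequential, linear dimension $d$ | $\tilde O(dR^8/\varepsilon^2)$ |
| QAPO | offline, $\chi^2$ coverage $C_2$ | $\Theta(R^3C_2^2/\varepsilon^3)$ |
| QAPO | offline, or any single round | $\Theta(C^2/\varepsilon^2+RC^2/\varepsilon)$ |
| QAPO | two rounds | $\Theta(C/\varepsilon^2+RC^{4/3}/\varepsilon)$ |
| QAPO | three or more rounds | $\Theta(C/\varepsilon^2+RC/\varepsilon)$ |

*Table 1: Sample complexity of alignment. Theorems 2 and 3 give the parameter ranges of the lower bounds.*

## 2 Self-Improving Utility Anchors

We first describe the learning problem (§2.1). We then replace BT by a weaker condition (§2.2) and present the method (§2.3).

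### 2.1 Background: Preference Learning in Rounds

Prompts $x$ and responses $y$ range over arbitrary finite sets. Prompts follow an unknown distribution $\rho$, and $\mu=\pi_{\rm ref}$ is the reference policy. The learner knows a class $\mathcal F$ of at most $N$ reward functions with values in $[0,R]$, where $N\ge2$ and $R\ge1$. The true reward $r$ belongs to $\mathcal F$.

With $J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}\,r(x,y)$, the regret at coverage $C$ is

$$
\mathrm{Reg}_C(\hat\pi)=\max\{J(\pi):\ \pi(y|x)\le C\mu(y|x)\text{ for all }x,y\}-J(\hat\pi).
$$

Only the comparator must be covered, as is usual under single-policy concentrability. We also consider the weaker $\chi^2$ coverage $C_2(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}[\pi(y|x)/\mu(y|x)]$.

A **$k$-round learner** splits its comparisons into $k$ batches of fixed sizes. For each comparison it receives a fresh prompt $x\sim\rho$. It chooses any pair $(y,b)$ using $x$, the data from earlier batches, and private randomness. It then observes $o\sim\mathrm{Bernoulli}(p(x,y,b))$, where $o=1$ means that $y$ wins.

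We write $k=\infty$ when every comparison is its own batch. The **offline** setting is one round with pairs drawn from $\mu\otimes\mu$. Under **BT**, $p(x,y,b)=\sigma(r(x,y)-r(x,b))$, where $\sigma$ is the sigmoid.

We omit $x$ when it is fixed. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

### 2.2 Beyond Bradley–Terry Annotators

Let $\mathrm{clip}(t)=\max\{-1,\min\{1,t\}\}$.

**Definition 1.** Let $0<\gamma\le1/2$. A preference function $p$ is *$\gamma$-responsive* to $r$ if, at every prompt, $p(y,y)=1/2$ and

$$
p(y,b)-p(y',b)\ \ge\ \gamma\big[\mathrm{clip}(r(y)-r(b))-\mathrm{clip}(r(y')-r(b))\big]
$$

for all $y,y',b$ with $r(y)\ge r(y')$.

In words, a better response never wins less often, and annotators notice improvements that occur near the opponent's utility. BT satisfies this with $\gamma=1/6$, because $\sigma'\ge1/6$ on $[-1,1]$. Flipping each label with probability $\beta<1/2$ multiplies $\gamma$ by $1-2\beta$. The condition also covers probit links, prompt-dependent temperatures in a fixed range, and mixtures of these. The learner knows $\gamma$ but has no model of $p$.

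### 2.3 Preference Optimization with Quantile Anchors

**Utility anchors.** Attach an independent uniform tag to each sampled response, and use it only to break ties. For a reward $f$, let $u_f(y)$ be the $\mu$-mass of the responses ranked above $y$. This rank is uniform on $[0,1]$ under $\mu$, so the set

$$
T_f(s)=\{y:u_f(y)\le s\}
$$

has mass $s$. It consists of the responses that clear a prompt-dependent anchor, namely the upper $s$-quantile of $f(x,\cdot)$. We write $\mu_A$ for $\mu$ conditioned on a set $A$.

**Reward modeling.** Each round draws $m$ pairs from a design $Q(\cdot|x)$ and fits a reward to that batch. Under BT we may use maximum likelihood over $\mathcal F$, which is the usual reward-model or DPO loss.

For general annotators we use tests between convex sets. Let $\mathcal P_f(x)$ be the set of preference functions at $x$ that are $\gamma$-responsive to $f$. It is compact and convex, and it contains $\frac12+\gamma\,\mathrm{clip}(f(y)-f(b))$. For each $\{f,g\}\subset\mathcal F$ and each prompt, choose $p_{fg}\in\mathcal P_f(x)$ and $p_{gf}\in\mathcal P_g(x)$ at minimum distance in $L^2(Q(\cdot|x))$. Evaluating these at the $i$-th sample, set

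$$
S_{fg}=\frac12\sum_{i=1}^m\big[(o_i-p_{gf})^2-(o_i-p_{fg})^2\big],\qquad
\hat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}S_{gf}.\tag{1}
$$

**The QAPO schedules.** Assume $C\ge64$, and put $\alpha=C^{-1/2}$ and $s_0=4C^{-1/3}$. Let $f_j$ be the fit from round $j$. Round 1 always uses $\mu\otimes\mu$. It produces the set of *anchor responses* $A=T_{f_1}(\alpha)$.

- **One round.** Output $\mu$ conditioned on $T_{f_1}(1/(2C))$.
- **Three rounds.** Round 2 uses $\mu\otimes\mu_A$, so each fresh response is compared with an anchor response. Let $G=A\cup T_{f_2}(4\alpha)$. Round 3 uses $\mu_G\otimes\mu_G$. Output $\mu$ conditioned on the subset of $G$ of $\mu$-mass $1/(4C)$ that $f_3$ ranks highest.
- **Two rounds.** Let $B=T_{f_1}(4\alpha)$ and $U(y,y')=\max\{u_{f_1}(y),u_{f_1}(y')\}$. Let $\Lambda$ have density $\frac14s_0^{-1/2}U^{-3/2}\mathbf 1\{U\le s_0\}$ with respect to $\mu\otimes\mu$. This is a probability distribution, since $U$ has density $2u$ on $[0,1]$. Round 2 uses the equal mixture of $\mu\otimes\mu$, $\mu\otimes\mu_A$, $\mu_B\otimes\mu_B$ and $\Lambda$. Output $\mu$ conditioned on $T_{f_2}(1/(2C))$.

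## 3 Theoretical Analysis

### 3.1 Main Results

**QAPO needs neither BT nor exponentially many labels.** The following theorem is proved in Appendices A–D.

**Theorem 1.** *Let $C\ge64$, let $p$ be $\gamma$-responsive to $r\in\mathcal F$, and put $\eta=\log(3N/\delta)/(\gamma^2m)$. With probability at least $1-\delta$, QAPO with $m$ comparisons per round satisfies*

$$
\mathrm{Reg}_C(\hat\pi)\lesssim
\begin{cases}
C\sqrt\eta+RC^2\eta&\text{with one round},\\
\sqrt{C\eta}+RC^{4/3}\eta&\text{with two rounds},\\
\sqrt{C\eta}+RC\eta&\text{with three rounds}.
\end{cases}
$$

*Under BT, the same bounds hold with maximum likelihood in place of (1).*

**Each schedule is optimal, and further rounds gain only constants.** Let $n_k$ be the least total number of comparisons with which a $k$-round learner can guarantee $\mathbb E\,\mathrm{Reg}_C\le\varepsilon$ on every BT instance with parameters $N$ and $R$.

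**Theorem 2.** *Let $C\ge64$, $N\ge C^{20}$, $R\ge8\log C$ and $\varepsilon\le1/50$. Then*

$$
\begin{aligned}
n_1&\asymp\Big(\frac{C^2}{\varepsilon^2}+\frac{RC^2}{\varepsilon}\Big)\log N,\\
n_2&\asymp\Big(\frac{C}{\varepsilon^2}+\frac{RC^{4/3}}{\varepsilon}\Big)\log N,\\
n_k&\asymp\Big(\frac{C}{\varepsilon^2}+\frac{RC}{\varepsilon}\Big)\log N\qquad(3\le k\le\infty).
\end{aligned}
$$

*The last line holds for every $R\ge1$.*

The proof is in Appendix E. Two rounds already match full interaction when $\varepsilon\lesssim1/(RC^{1/3})$. Matching it at all accuracies takes exactly three.

**The offline problem can be solved for every reward range.** The proof of the next theorem is in Appendix F.

**Theorem 3.** *Consider offline learning under BT, with $N\ge2$, $R\ge1$, $C,C_2\ge2$ and $\varepsilon\le1/50$.*

*(a) The sample complexity for $\mathbb E\,\mathrm{Reg}_C\le\varepsilon$ is of order*

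$$
\Big(\frac{C\min\{C,e^R\}}{\varepsilon^2}+\frac{C^2(R-\log C)_+}{\varepsilon}\Big)\log N .
$$

*(b) Against all comparators with $C_2(\pi)\le C_2$, order $R^3C_2^2\varepsilon^{-3}\log N$ comparisons suffice. This order is necessary when $R\ge2\log(RC_2/\varepsilon)$.*

*(c) Suppose the data are instead unpaired, with $y\sim\mu$ and $o\sim\mathrm{Bernoulli}(\sigma(r(x,y)-\tau(x)))$ for a fixed, known anchor $\tau$. In the worst case, $\mathbb E\,\mathrm{Reg}_C\le\varepsilon$ requires $\Omega(Ce^R\varepsilon^{-2}\log N)$ labels.*

### 3.2 In-depth Analysis of QAPO

**What an anchor is worth depends on how it is used.** A fixed anchor can lie far below all good responses. It then approves them almost equally often, and the cost is exponential (Theorem 3(c)). Random pairs avoid this, because two good responses meet with probability about $C^{-2}$. No offline loss, with or without an anchor, can beat the resulting rate (Theorem 3(a)). A learned anchor that guides data collection makes the dependence on $C$ linear (Theorem 2). In this model, self-improvement through the anchor therefore saves a factor of order $C$, and no method saves more.

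**Sampling access to the reference policy is enough.** For each prompt, draw a pool of $\lceil8C\log(R/\varepsilon)\rceil$ responses from $\mu$. Treat the prompt and its pool as a new prompt with a uniform reference policy, and run QAPO at coverage $2C$.

This costs at most $\varepsilon$ in regret. To see why, take $\pi\le C\mu$ and accept each pool element with probability $\pi(y)/(C\mu(y))$. The accepted elements are independent draws from $\pi$. By the Chernoff bound, they form at least a $1/(2C)$ fraction of the pool with probability at least $1-\varepsilon/R$. On that event, the uniform distribution on them is a valid comparator.

**Three rounds also reach the global optimum under coverability.** The proofs work one prompt at a time, so $C$ may be any known function $C(x)\ge64$. Let $\mu$ be uniform on the responses that are greedy for some $f\in\mathcal F$, under a fixed tie-breaking rule. Let $C(x)$ be the larger of $64$ and their number. Their expected number $C_{\rm cov}$ is the coverability coefficient of the greedy policies.

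Appendix C bounds the regret at $x$ by a constant times $\sqrt{C(x)h(x)}+RC(x)h(x)$, where $\mathbb E h\lesssim\eta$. The regret is also at most $R$, so it is $O(R\sqrt{C(x)h(x)})$. By Cauchy–Schwarz, the regret against the unrestricted optimum is $O(R\sqrt{C_{\rm cov}\eta})$.

## 4 Related Work

**Offline approaches.** Zhu et al. (2023) prove single-policy guarantees for linear rewards, and Huang et al. (2025) do so for general classes. Both bounds are exponential in $R$. KTO (Ethayarajh et al., 2024) and UAPO (Wang et al., 2025) put a reference point inside the loss. Sampling from a top quantile is the quantilizer of Taylor (2016). Sriraman and Block (2026) prove that it is optimal for win rate, given a reward model with a prescribed ranking error. Our offline results concern expected reward and the number of labels.

**Interactive approaches.** Xie et al. (2025) asked whether online RLHF can avoid the exponential factor. Chen et al. (2025) showed that it can, using $\lceil R\rceil$ phases of sequential exploration. They observed that a strong opponent converts win-rate differences into reward differences, and our inequality (3) builds on this idea. Zhang et al. (2026) and Ben Yahmed et al. (2026) address saturation in sequential dueling bandits with general function classes. Kim et al. (2026) separate on-policy from offline DPO and give a two-round design for linear softmax policies. These works use other complexity measures. To our knowledge, none determines the minimax trade-off between rounds and labels.

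**Selection in rounds.** The exponents $2$, $4/3$ and $1$ also govern finding the maximum of one fixed list with randomized parallel comparisons; see Valiant (1975) for the model and Braverman et al. (2019). The three-round pattern of choosing a pivot, filtering, and holding a playoff comes from that literature. Those results do not imply ours. Here each prompt receives one noisy comparison, the policy must generalize to new prompts, and the hard instances must fit in a class of size $N$.

**Statistical tools.** Estimator (1) combines the Le Cam–Birgé idea of testing convex sets with the min–max selection rule of Baraud et al. (2017). Hiding one informative pair of actions among many, as in Appendix E.3, follows lower bounds for bandits with expert advice (Ito, 2024).

## 5 Conclusion

We determined the label cost of preference optimization for every number of rounds. Offline learning can replace the exponential dependence on the reward range by a second factor of coverage. A self-improving utility anchor removes that factor in three rounds, and further interaction gains only constants. These guarantees extend to annotators whose choice model is unknown.

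## Limitations

We assume a finite class containing the true reward, and one utility shared by all annotators. The coverage level is an input. The objective is unregularized expected reward, and the output is a filtered reference policy rather than a member of a prescribed policy class. Estimator (1) is not computationally efficient in general, although the BT version needs only three loss minimizations. We prove two-round optimality only for $R\ge8\log C$, and we give no lower bound in terms of $\gamma$. We do not analyze the UAPO loss itself or report experiments.

## A Reward Estimation

Write $\bar t=\min\{t,1\}$, $\ell(y,y')=(r(y)-r(y'))_+$ and $\Phi(t)=\sqrt t+Rt$. If $0\le Z\le R$, then $Z\le\bar Z+R\bar Z^2$. For any measure of total mass at most one, Cauchy–Schwarz therefore gives

$$
\int Z\ \le\ \Phi\Big(\int\bar Z^2\Big).\tag{2}
$$

Call a function $\xi(x,y,b)\ge0$ a *certificate* for $f$ if, at every prompt, $\xi(y,y)=0$ and, for all $y,y',b$,

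$$
f(y)\le f(y')\ \Longrightarrow\ \mathrm{clip}(r(y)-r(b))-\mathrm{clip}(r(y')-r(b))\le\xi(y,b)+\xi(y',b).\tag{3}
$$

Taking $b=y'$ gives

$$
f(y)\le f(y')\ \Longrightarrow\ \bar\ell(y,y')\le\xi(y,y').\tag{4}
$$

If $p'$ is $\gamma$-responsive to $r$ and $p''$ is $\gamma$-responsive to $f$, then $|p'-p''|/\gamma$ is a certificate for $f$. Indeed, (3) is trivial when $r(y)<r(y')$. Otherwise it follows from Definition 1 for $p'$, together with $p''(y,b)\le p''(y',b)$.

**Lemma 1.** *For any design $Q$, with probability at least $1-\delta$, the fit (1) has a certificate with $\mathbb E_{\rho,Q}\,\xi^2\le32\log(N/\delta)/(\gamma^2m)$. Under BT, the same holds for maximum likelihood with $\gamma=1/6$.*

*Proof.* Put $L=\log(N/\delta)$. For $g\in\mathcal F$, let $z=p_{rg}-p_{gr}$ and $d_g=\mathbb E_{\rho,Q}z^2$. Then $S_{rg}$ is a sum of $m$ independent copies of

$$
Z=z\big(o-(p_{rg}+p_{gr})/2\big).
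$$

At each prompt, $p_{rg}$ is a closest point of the convex set $\mathcal P_r(x)$ to $p_{gr}$. Since $p\in\mathcal P_r(x)$, we have $\langle z,p-p_{rg}\rangle\ge0$. Hence $\mathbb EZ\ge d_g/2$.

Also $|Z|\le1$ and $\mathbb EZ^2\le d_g$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{-Z/4}\le e^{-d_g/16}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$
S_{rg}\ge md_g/4-4L\quad\text{for all }g.
$$

Since $S_{gr}=-S_{rg}$, it follows that

$$
md_{\hat f}/4-4L\le S_{r\hat f}\le\max_gS_{g\hat f}\le\max_gS_{gr}\le4L .
$$

Take $\xi=|p_{r\hat f}-p_{\hat fr}|/\gamma$.

Now assume BT. We use the convention $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, for which $\mathrm{TV}\le H$. Let $H_f^2$ be the squared Hellinger distance between the label laws under $r$ and $f$, averaged over $\rho$ and $Q$. The square root of the likelihood ratio of $f$ to $r$ has mean $(1-H_f^2/2)^m\le e^{-mH_f^2/2}$. This ratio is at least one at the maximizer $\hat f$. Markov's inequality and a union bound give

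$$
H_{\hat f}^2\le2L/m\tag{5}
$$

with probability at least $1-\delta$. Take $\xi$ to be six times the absolute difference of the two BT probabilities. ∎

To prove Theorem 1, apply Lemma 1 to each round conditionally on the earlier rounds, with confidence parameter $\delta/3$. Let $Q_j$ be the design in round $j$ and $\xi_j$ the certificate for $f_j$. Put

$$
h_j(x)=\mathbb E_{Q_j(\cdot|x)}\,\xi_j^2,\qquad\text{so that}\qquad\mathbb E_\rho h_j\le32\eta .
$$

Appendices B–D fix a prompt and bound the regret there by a concave function of the $h_j$. Theorem 1 then follows from Jensen's inequality. In those appendices, $J$ denotes the value at the fixed prompt.

## B Proof of Theorem 1: One Round

**Lemma 2.** *Let $\nu$ be an atomless distribution on tagged responses, let $\xi$ be a certificate for $f$, and put $h=\mathbb E_{\nu\otimes\nu}\xi^2$. Suppose $\pi$ has density $v\le M$ with respect to $\nu$. Let $W$ be the top $1/(2M)$ fraction of $\nu$ under $f$. Then*

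$$
J(\pi)-J(\nu_W)\le\sqrt{8M\,\mathbb E_\nu[v^2]\,h}+4RM^2h\ \lesssim\ \Phi(M^2h).
$$

*Proof.* The density of $\nu_W$ is $w=2M\mathbf 1_W$. We have $\pi(W^c)\ge1/2$, and $w\ge v$ on $W$. Define a measure $\kappa$ on pairs by its density with respect to $\nu\otimes\nu$:

$$
K(y,y')=\frac{v(y)\mathbf 1\{y\notin W\}\cdot(w-v)(y')\mathbf 1\{y'\in W\}}{\pi(W^c)} .
$$

Its total mass is $\pi(W^c)\le1$. Its marginal densities are $v\mathbf 1_{W^c}\le M$ and $(w-v)\mathbf 1_W\le2M$, and their difference is $v-w$. Therefore

$$
J(\pi)-J(\nu_W)=\int(r(y)-r(y'))\,d\kappa\le\int\ell\,d\kappa.\tag{6}
$$

On the support of $\kappa$ we have $f(y)\le f(y')$, so (4) gives $\ell\le\xi+R\xi^2$. Moreover $K\le2v(y)w(y')\le4M^2$, and $\mathbb E_{\nu\otimes\nu}K^2\le8M\,\mathbb E_\nu v^2$. Cauchy–Schwarz gives the first bound. The second uses $\mathbb E_\nu v^2\le M$. ∎

Taking $\nu=\mu$ and $M=C$ proves the one-round bound.

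## C Proof of Theorem 1: Three Rounds

The main step is that discarding the responses outside $G$ loses little. The loss is linear in $C$, although $G$ has mass only about $C^{-1/2}$.

**Lemma 3.** *For every $\pi\le C\mu$, there is a distribution $\pi'\le2C\mu$ supported on $G$ with $J(\pi)-J(\pi')\lesssim\Phi(C(h_1+h_2))$.*

*Proof.* Let $S=T_{f_2}(4\alpha)$. Split $A$ into upper and lower halves $A_+,A_-$ according to the true reward $r$, and split $S$ in the same way. Let $t$ be the larger of the two separating reward levels. Then $r\le t$ on $A_-\cup S_-$, and $r\ge t$ on at least one of $A_+,S_+$.

Obtain $\pi'$ by moving the mass of $\pi$ outside $G$ onto such an upper half, proportionally to $\mu$. Its density is at most $C+2/\alpha\le2C$. With $\Delta=(r-t)_+\mathbf 1_{G^c}$, the loss is at most $\mathbb E_\pi\Delta$.

If $h_1>\alpha^2/16$, the loss is at most $R\le16RCh_1$. So assume $h_1\le\alpha^2/16$.

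The set $(S_-\setminus A)\times A_-$ has $\mu\otimes\mu$-mass at least $\alpha^2/2$. Each of its pairs $(y',b)$ satisfies $f_1(y')\le f_1(b)$. By (4), the pairs with $r(y')>r(b)+1/2$ have mass at most $4h_1\le\alpha^2/4$. Let $\mathcal Q$ be the set of remaining pairs. It has mass at least $\alpha^2/4$.

Take $(y',b)\in\mathcal Q$ and any $y$ with $\Delta(y)>0$. Since $y\notin S$ and $y'\in S$, we have $f_2(y)\le f_2(y')$. Put $z=t-r(b)\ge0$. Then

$$
r(y)-r(b)=z+\Delta(y),\qquad r(y')-r(b)\le\min\{z,1/2\}.
$$

By (3),

$$
\xi_2(y,b)+\xi_2(y',b)\ \ge\ \min\{1,z+\Delta(y)\}-\min\{z,1/2\}\ \ge\ \bar\Delta(y)/2 .
$$

Hence $\bar\Delta(y)^2\le8\xi_2(y,b)^2+8\xi_2(y',b)^2$ for every $y$.

Draw $y\sim\pi$, and independently draw $(y',b)$ from $\mu\otimes\mu$ conditioned on $\mathcal Q$. With respect to the design $\mu\otimes\mu_A$, the pair $(y',b)$ has density at most $4/\alpha$. Since $\mu(S_-)=2\alpha$, the law of $b$ is at most $8\mu_A$. So $(y,b)$ has density at most $8C$ with respect to the design. Therefore

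$$
\mathbb E_\pi\bar\Delta^2\le(64C+32/\alpha)h_2\le68Ch_2 ,
$$

and (2) completes the proof. ∎

Now apply Lemma 2 to $\pi'$ with $\nu=\mu_G$, $f=f_3$ and $M=2C\mu(G)\le10\sqrt C$. The set $W$ has $\mu$-mass $\mu(G)/(2M)=1/(4C)$, so $\nu_W$ is the output of QAPO. Adding the two losses, the regret at the prompt is $O(\Phi(C(h_1+h_2+h_3)))$. ∎

## D Proof of Theorem 1: Two Rounds

Put $h=h_1+4h_2$. The mean of $\xi_2^2$ is then at most $h$ under each of the four components of the second design. If $h>\alpha^2/16$, the regret is at most $R\le16RCh$. So assume $h\le\alpha^2/16$.

The best comparator is $\mu_V$ with $V=T_r(1/C)$. Construct $\kappa$ as in Lemma 2 for this comparator, with $\nu=\mu$, $M=C$ and $f=f_2$. It has density at most $4C^2$ and marginal densities at most $C$ and $2C$. On its support, $y\in V$ and $f_2(y)\le f_2(y')$. By (6), it suffices to bound $\int\ell\,d\kappa$.

Call $y$ *crowded* if $\mu\{b:r(b)\ge r(y)-1/2\}>2\alpha$, and *isolated* otherwise.

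**Step 1: crowded responses are measured accurately by the anchors.** Let $y\in V$ be crowded. The responses $b'\notin A$ with $r(b')\ge r(y)-1/2$ have mass at least $\alpha$. If $b\in A$ and $r(b)<r(y)-1$, then (4) gives $\xi_1(b',b)\ge1/2$ for each such $b'$. So these $b$ have mass at most $4h/\alpha\le\alpha/4$. The responses with $r(b)>r(y)$ have mass at most $1/C\le\alpha/4$.

Thus at least half of $A$ satisfies $0\le r(y)-r(b)\le1$. For such $b$, (3) gives $\bar\ell(y,y')\le\xi_2(y,b)+\xi_2(y',b)$. Consequently

$$
\bar\ell(y,y')^2\le4\,\mathbb E_{b\sim\mu_A}\big[\xi_2(y,b)^2+\xi_2(y',b)^2\big].
$$

By the marginal bounds, the integral of $\bar\ell^2$ over pairs with $y$ crowded is at most $12Ch$. By (2), these pairs contribute at most $\Phi(12Ch)$.

**Step 2: isolated responses and their rivals rank high under $f_1$.** We claim that

$$
\kappa\{y\text{ isolated},\ U>s\}\le384\,Ch/s\qquad\text{for }4\alpha\le s\le1.\tag{7}
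$$

Fix a pair in this event. A mass of at least $s/2$ of responses $b\in T_{f_1}(s)$ satisfies $r(b)<r(y)-1/2$. For each such $b$, one of the following cases applies.

- If $u_{f_1}(y)>s$, then $\xi_1(y,b)\ge1/2$ by (4).
- If $u_{f_1}(y')>s$ and $r(y')\ge r(b)+1/4$, then $\xi_1(y',b)\ge1/4$ by (4).
- If $r(y')<r(b)+1/4$, then $\xi_2(y,b)+\xi_2(y',b)\ge1/4$ by (3).

In each case $\sum_{j=1}^2[\xi_j(y,b)^2+\xi_j(y',b)^2]\ge1/32$. The mean of this sum over $b\sim\mu$ is therefore at least $s/64$. Its integral under $\kappa\otimes\mu$ is at most $6Ch$. This proves (7).

**Step 3: summing over ranks.** Split the pairs with $y$ isolated into three ranges.

*Range $U\le4\alpha$.* Here $\kappa$ has density at most $4C^2(4\alpha)^2=64C$ with respect to $\mu_B\otimes\mu_B$. By (4) and (2), the contribution is at most $\Phi(64Ch)$.

*Range $U>s_0$.* By (7), the contribution is at most $384RCh/s_0=96RC^{4/3}h$.

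*Range $4\alpha<U\le s_0$.* Call this set $E$. On $E$,

$$
\omega:=\frac{d\kappa}{d\Lambda}\le16C^2s_0^{1/2}U^{3/2}\le256\,C^{4/3}.
$$

Hence $\int_E\bar\ell^2d\kappa\le256C^{4/3}h$ by (4). Next, apply (7) at the scales $s=2^i\cdot4\alpha<s_0$, $i\ge0$:

$$
\int_EU^{3/2}d\kappa\le\sum_s(2s)^{3/2}\,\frac{384Ch}{s}\lesssim Ch\,s_0^{1/2}.
$$

So $\int_E\omega\,d\kappa\lesssim C^3s_0h\lesssim C^{8/3}h$. By (4) and Cauchy–Schwarz under $\Lambda$,

$$
\int_E\bar\ell\,d\kappa\le\Big(\int\xi_2^2\,d\Lambda\Big)^{1/2}\Big(\int_E\omega\,d\kappa\Big)^{1/2}\lesssim C^{4/3}h .
$$

Since $\ell\le\bar\ell+R\bar\ell^2$, this range contributes $O(RC^{4/3}h)$.

Altogether, the regret at the prompt is $O(\sqrt{Ch}+RC^{4/3}h)$. ∎

## E Proof of Theorem 2

QAPO does not depend on $\delta$. Integrating the tail bound of Theorem 1 with $\gamma=1/6$ gives the upper bounds.

For the lower bounds we draw the reward from a prior, so we may assume that the learner is deterministic. In each construction, $\mu$ is uniform on at most $C$ responses, so the optimal policy is a valid comparator. *Active* prompts are equally likely and have total probability $\lambda$. One further prompt has reward zero for all responses.

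### E.1 One round

We first record a fact about BT labels. Let $\varphi(z)=\arcsin\sqrt{\sigma(z)}$. The Hellinger distance between labels with logits $z$ and $z'$ is $H=2\sin(|\varphi(z)-\varphi(z')|/2)$, and $\varphi'(z)=1/(4\cosh(z/2))$. Hence

$$
\tfrac12|\varphi(z)-\varphi(z')|\le H\le|\varphi(z)-\varphi(z')|,\qquad
\tfrac14e^{-|z|/2}\le\varphi'(z)\le\tfrac12e^{-|z|/2}.\tag{8}
$$

Take $M\ge2$ responses, $I$ active prompts, and $0<\Delta\le R$. Draw distinct responses $y_0,y_1$ and a vector $\theta\in\{0,1\}^I$ uniformly. At prompt $i$, response $y_{\theta_i}$ has reward $R$, response $y_{1-\theta_i}$ has reward $R-\Delta$, and all others have reward $0$. The class has at most $M^22^I$ elements.

Flipping $\theta_i$ affects two kinds of queries at prompt $i$.

- The query is $\{y_0,y_1\}$. This has probability at most $2/(M(M-1))$ over the hidden pair, and then $H^2\le2\bar\Delta^2$.
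- The query compares $y_0$ or $y_1$ with a third response. This has probability at most $4/M$, and then $H^2\le e^{\Delta-R}\bar\Delta^2$ by (8).

The $n$ samples are independent given the reward, and $H^2$ is subadditive. Averaged over the prior, the squared Hellinger distance between the two data laws is at most

$$
\frac{8n\lambda\bar\Delta^2}{IM}\Big(\frac1M+e^{\Delta-R}\Big).
$$

If this is at most $1/4$, their average total variation distance is at most $1/2$. The learner then misses the best response at prompt $i$ with average probability at least $1/4$. Its expected regret is at least $\lambda\Delta/4$. So when $\lambda\Delta=5\varepsilon$, expected regret at most $\varepsilon$ requires

$$
n\gtrsim\frac{IM}{\lambda\bar\Delta^2\,(1/M+e^{\Delta-R})}.\tag{9}
$$

Take $M=\lfloor C\rfloor$ and $I=\lfloor\log_2(N/M^2)\rfloor\asymp\log N$. The choice $\lambda=1$, $\Delta=5\varepsilon$ gives

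$$
n\gtrsim IC\min\{C,e^R\}/\varepsilon^2 .
$$

If $R-\log C\ge1$, the choice $\Delta=R-\log C$ gives

$$
n\gtrsim IC^2(R-\log C)/\varepsilon .
$$

For $R\ge8\log C$, these are the two terms of $n_1$.

### E.2 Two rounds

We show that $n_2\gtrsim RC^{4/3}\varepsilon^{-1}\log N$. The other term follows from §E.3.

**Construction.** Let $q\ge4$ be the power of two with $q^3\le C<8q^3$, and put $D=20\log_2q$. Responses are the points of $\mathbb F_q^3$. Active prompts are pairs $(i,z)\in[I]\times\mathbb F_2^D$, and we call $i$ the group.

Independently for each group, draw uniformly an affine plane $P$, four distinct *special* points $a_{st}\in P$ indexed by $s,t\in\mathbb F_2$, and vectors $\theta,\theta'\in\mathbb F_2^D$. The rewards at $(i,z)$ are as follows.

| Response | Reward |
|---|---|
| outside $P$ | $0$ |
| $a_{st}$ with $s\ne\langle\theta,z\rangle$ | $R/4$ |
| in $P$ and not special | $R/2$ |
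| $a_{st}$ with $s=\langle\theta,z\rangle$ and $t\ne\langle\theta',z\rangle$ | $3R/4$ |
| $a_{st}$ with $s=\langle\theta,z\rangle$ and $t=\langle\theta',z\rangle$ | $R$ |

Each group has at most $2q^3\cdot q^8\cdot4^D\le8^D$ parameter values. Take $I=\lfloor\log_2N/(3D)\rfloor$. Since $N\ge C^{20}\ge8^D$, we have $I\ge1$ and $ID\asymp\log N$.

Fix a group and condition on the parameters of the others. Let $m=n\lambda/I$ be its expected number of samples. Suppose $m\le cq^4D$ for a small universal constant $c$. We use $D/q^2\le3$ and $2^{D/2}=q^{10}$ below.

**Removing the noise.** Replace this group's labels by ideal ones, in which the higher reward wins and ties are fair coins. Nonzero gaps are at least $R/4$. So the law of the whole experiment changes in total variation by at most $me^{-R/4}\le m/q^6=O(c)$.

Call a query in this group a *hit* if it consists of two distinct points of $P$, at least one of them special. Call it a *double hit* if both are special.

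**The first round reveals almost nothing about the special points beyond $P$.** Two fixed distinct points both lie in $P$ with probability at most $q^{-2}$. Given that they do, they form a hit with probability at most $8/q^2$, and a double hit with probability at most $13/q^4$.

The expected numbers of hits and double hits in round 1 are thus at most $8cD$ and $13m/q^6=O(c)$. With probability $1-O(c)$, there are at most $D/2$ hits and no double hit.

While there have been at most $D/2$ hits, a fresh $z$ lies in the span of their vectors with probability at most $2^{-D/2}$. A union bound costs $m2^{-D/2}=O(c)$. So with probability $1-O(c)$, the vectors $z$ of the hits are also linearly independent.

These events are determined by the prompts, the plane and the special points. When they hold, the label of each hit is $\langle\theta,z\rangle$ plus a fixed bit. Averaged over $\theta$, these labels are independent fair coins.

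Consider a null experiment in which round 1 is labeled by the reward $(R/2)\mathbf 1_P$. There, hits are also fair coins, and every other query has the same label law as before. Hence the joint law of the plane, the special points and the first-round data is within $O(c)$ of its null version.

**The second round makes few double hits.** In the null experiment, the special points are uniform in $P$, given $P$ and the first-round data. The second-round queries are functions of those data and of fresh prompts. Their expected number of double hits is therefore at most $13m/q^4\le13cD$. By Markov's inequality and the previous step, the actual experiment has at most $D/2$ double hits in total, with probability $1-O(c)$.

**Conclusion.** Given all the other parameters, the likelihood depends on $\theta'$ only through the values $\langle\theta',z\rangle$ at double hits. For a test vector $z$ outside the span of their vectors, $\langle\theta',z\rangle$ is a fair bit under the posterior.

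The output thus misses the best response with probability at least $\frac12(1-2^{-D/2})-O(c)$. This is at least $2/5$ for small $c$. Each miss costs at least $R/4$, and the argument applies to every group. So the expected regret is at least $\lambda R/10$. Taking $\lambda=11\varepsilon/R$ gives

$$
n_2\ge cIq^4D/\lambda\gtrsim RC^{4/3}\varepsilon^{-1}\log N .
$$

### E.3 Any number of rounds

Let $M=\lfloor C/2\rfloor$ and $D=\lfloor\log_2(N/M)\rfloor$. Then $D\asymp\log N$ and $M\le e^{D/4}$. Responses are pairs $(j,s)\in[M]\times\{\pm1\}$, and we call $j$ the block. Active prompts are vectors $z\in\mathbb F_2^D$.

Draw a block $j$ and $\theta\in\mathbb F_2^D$ uniformly, and put $\chi_\theta(z)=(-1)^{\langle\theta,z\rangle}$. For $0<\Delta\le R/2$, give $(j,s)$ the reward $\Delta(1+s\chi_\theta(z))$. Give the responses in all other blocks the reward $\Delta$.

Code labels as $o_t\in\{\pm1\}$. Call a sample *relevant* if its prompt is active and its pair touches block $j$. The label has mean $\beta_t\chi_\theta(z_t)$, where $\beta_t$ is determined by $j$ and the query. We have $|\beta_t|\le\tanh\Delta\le\bar\Delta$, and $\beta_t=0$ for irrelevant samples.

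Put $m=\lfloor D/(4\bar\Delta^2)\rfloor$ and suppose $n\lambda\le Mm/8$. Let $P_0$ be the law of the data when all labels are fair. Let $P_j$ be the law for block $j$ and uniform $\theta$, modified by setting $\beta_t=0$ after the $m$-th relevant sample. The likelihood ratio of $P_j$ to $P_0$ after $t$ samples is

$$
L_t=2^{-D}\sum_\theta L_{\theta,t},\qquad L_{\theta,t}=\prod_{i\le t}\big(1+o_i\beta_i\chi_\theta(z_i)\big).
$$

Under $P_0$, the process $L_{\theta,t}^2/\prod_{i\le t}(1+\beta_i^2)$ is a martingale. Hence $\mathbb E_0L_{\theta,t}^2\le(1+\bar\Delta^2)^m\le e^{D/4}$.

Each new prompt is independent of the past. Bounding $\beta_t^2$ by $\bar\Delta^2$ on active prompts and using the orthonormality of the $\chi_\theta$, we get

$$
\mathbb E_0(L_t-L_{t-1})^2\le\lambda\bar\Delta^2\,4^{-D}\sum_\theta\mathbb E_0L_{\theta,t-1}^2\le\lambda\bar\Delta^2\,2^{-D}e^{D/4}.
$$

The increments of the martingale $L_t$ are orthogonal. Therefore

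$$
\chi^2(P_j\|P_0)\le\frac{MD}{32}\,2^{-D}e^{D/4}\le\frac D{32}\,e^{-(\log2-1/2)D}\le\frac1{16},
$$

and so $\mathrm{TV}(P_j,P_0)\le1/8$.

Let $E_j$ be the event that at most $m$ samples are relevant to $j$, and that the output puts average mass at most $1/2$ on block $j$ over active prompts. Each pair touches at most two blocks, and at most one block has mass above $1/2$. So

$$
\frac1M\sum_jP_0(E_j)\ge1-\frac{2n\lambda}{Mm}-\frac1M\ge\frac58 .
$$

The average of $P_j(E_j)$ is thus at least $1/2$. The modification of $P_j$ does not change the probability of $E_j$, and on $E_j$ the regret is at least $\lambda\Delta/2$. The expected regret is therefore at least $\lambda\Delta/4$.

When $\lambda\Delta=5\varepsilon$, this shows that $n_\infty\gtrsim MD/(\lambda\bar\Delta^2)$. The choices $(\lambda,\Delta)=(1,5\varepsilon)$ and $(10\varepsilon/R,R/2)$ give the two terms, for every $R\ge1$. Since $n_k\ge n_\infty$ for all $k$, Theorem 2 follows. ∎

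## F Proof of Theorem 3

For the upper bounds, let $f$ be the maximum likelihood fit and put $\eta=\log(N/\delta)/n$. We work on the event (5) and then integrate over $\delta$.

For the lower bounds, note that the offline design in §E.1 is uniform. The probabilities computed there then hold for a fixed pair $y_0,y_1$. So (9) holds with $I=\lfloor\log_2N\rfloor$, with no condition relating $N$ and $M$.

**Part (a).** The lower bound follows from the two choices after (9). When $R-\log C<1$, the second term of the claimed rate is dominated by the first.

For the upper bound, output $\mu$ conditioned on $T_f(1/(2C))$. Let $\kappa$ be the measure from Lemma 2, and let the integrals below include the average over prompts. Define

$$
g(y,b)=\big|\varphi(r(y)-r(b))-\varphi(f(y)-f(b))\big|.
$$

By (5) and (8), $\mathbb E_{\rho,\mu\otimes\mu}\,g^2\lesssim\eta$.

Take $(y,y')$ in the support of $\kappa$ with $\ell>0$. Since $f(y)\le f(y')$, every $b$ satisfies

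$$
g(y,b)+g(y',b)\ \ge\ \varphi(r(y)-r(b))-\varphi(r(y')-r(b))\ \ge\ \int_{R-\ell}^R\tfrac14e^{-z/2}dz\ =\ \tfrac12e^{-R/2}(e^{\ell/2}-1).
$$

The second inequality holds because the integral of $e^{-|z|/2}$ over a subinterval of $[-R,R]$ of length $\ell$ is smallest at either end. Squaring and integrating under $\kappa\otimes\mu$ gives

$$
\int(e^{\ell/2}-1)^2d\kappa\lesssim Ce^R\eta.\tag{10}
$$

Put $\Gamma=R-\log C$. If $\Gamma\le1$, then (6), (10) and $\ell\le2(e^{\ell/2}-1)$ give regret $O(\sqrt{Ce^R\eta})$, as required.

If $\Gamma>1$, then

$$
\ell\le\bar\ell+\Gamma\bar\ell^2+7\Gamma e^{-\Gamma}(e^{\ell/2}-1)^2 .
$$

The first two terms cover $\ell\le\Gamma$. For $\ell>\Gamma$, use $\ell e^{-\ell}\le\Gamma e^{-\Gamma}$ and $(1-e^{-1/2})^2>1/7$. By (4), $\int\bar\ell^2d\kappa\lesssim C^2\eta$. Together with (10), this gives regret $O(C\sqrt\eta+\Gamma C^2\eta)$.

**Part (b).** Let $M=6RC_2/\varepsilon$, and output $\mu$ conditioned on $T_f(1/(2M))$. Given a comparator $\pi$ with density $v$, define at each prompt

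$$
v'=v\,\mathbf 1\{v\le M/2\}+\pi(v>M/2).
$$

This is a density with $v'\le M$ and $\mathbb E_{\rho,\mu}v'^2\le2C_2+2\le4C_2$. By Markov's inequality, replacing $v$ by $v'$ loses at most $2RC_2/M=\varepsilon/3$ in value.

Lemma 2 and Cauchy–Schwarz over prompts bound the remaining regret by $O(\sqrt{MC_2\eta}+RM^2\eta)$. This is at most $2\varepsilon/3$ when $\eta$ is a small enough constant multiple of $\varepsilon^3/(R^3C_2^2)$.

For the lower bound, use §E.1 with $\Delta=R/2$, $\lambda=10\varepsilon/R$ and $M=\lfloor(C_2-1)/\lambda\rfloor$. Consider the policy that is optimal on active prompts and equals $\mu$ elsewhere. Its $\chi^2$ coverage is at most $1+\lambda M\le C_2$. The hypothesis on $R$ gives $e^{-R/2}\le1/M$. So (9) yields

$$
n\gtrsim IM^2/\lambda\asymp R^3C_2^2\varepsilon^{-3}\log N .
$$

**Part (c).** Use the rewards of §E.1 with a fixed pair, $M=\lfloor C\rfloor$, $\lambda=1$ and $\Delta=5\varepsilon$. Set $\tau\equiv0$, the reward of all responses other than $y_0,y_1$.

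Flipping $\theta_i$ matters only when the prompt is $i$ and $y\in\{y_0,y_1\}$. By (8), the squared Hellinger distance per sample is at most $2e^{\Delta-R}\Delta^2/(IM)$. The testing argument of §E.1 then gives $n\gtrsim ICe^R/\varepsilon^2$. ∎
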